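\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bg}{\boldsymbol{g}}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Mean--Variance Portfolio Selection by Model-Free Learning in Continuous Time: Logarithmic Regret, Optimal Constants, and General Markets}
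\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an investor who learns a continuous-time mean--variance efficient strategy from $N$ episodes of an unknown market. For Black--Scholes markets, Huang, Jia and Zhou bounded the regret in Sharpe ratio by $\sqrt N$ up to logarithmic factors. We give a model-free algorithm whose regret is at most $(\kappa+o(1))\log N$, with $\kappa$ explicit. No learning rule, even one that knows the model and the volatility, has a smaller constant on a set of drifts of positive measure. The upper bound extends to markets with factors, stochastic volatility and jumps, whenever a smooth identifiable policy class contains an efficient policy. For a general class of incomplete markets without jumps, the constant is again optimal. For arbitrary function approximators we prove an oracle inequality. It yields sublinear regret under a fourth-moment condition and the optimal regret exponent for nonparametric policy classes.
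\end{abstract}

\section{Introduction}

This paper asks how much Sharpe ratio a mean--variance (MV) investor must give up in order to learn an efficient dynamic strategy. With known market coefficients, the continuous-time problem was solved by \citet{ZL}. \citet{HJZ} treat unknown coefficients by reinforcement learning (RL), without estimating a model. Their main result (their Theorem 4) concerns a Black--Scholes market with $d$ stocks. It bounds the cumulative loss of Sharpe ratio over $N$ episodes, called the regret, by
\[
C+C\sqrt{N(\log N)^{c}\log\log N}
\]
for some constants $C$ and $c$. They leave two questions open: whether this bound can be improved, and whether regret can be analyzed for richer dynamics and general function approximators.

We answer both questions, with three contributions. First, we determine the optimal regret in the Black--Scholes market, including its leading constant. Let $\mu-r$ be the vector of excess drifts, $\Sigma$ the covariance matrix, $T$ the horizon, and $k=T(\mu-r)^\top\Sigma^{-1}(\mu-r)$. We construct a model-free algorithm with
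\begin{equation}\label{eq:BS}
\Reg_N\le(\kappa_{\rm BS}+o(1))\log N,\qquad
\kappa_{\rm BS}=\frac{e^k}{2\sqrt{e^k-1}}\Big(d-\frac{k}{e^k-1}\Big).
\end{equation}
Conversely, every learning rule has $\limsup_N\Reg_N/\log N\ge\kappa_{\rm BS}$ for almost every $\mu$. This includes model-based rules and rules that keep learning within an episode. To leading order, being model-free therefore costs nothing in this market.

Second, the same algorithm has logarithmic regret in general semimartingale markets, under moment conditions, if a smooth identifiable policy class contains an efficient policy. The dynamics need not have a parametric form, and no initial guess or bound on the optimal parameter is required. When martingales are continuous, we prove a matching lower bound on the constant in incomplete markets as well.

Third, we drop the smoothness and correct specification of the policy class. A second algorithm satisfies an oracle inequality for any countable family of strategies. For classes with metric entropy of order $\eta^{-\gamma}$ at scale $\eta$, its regret is $O(N^{\gamma/(2+\gamma)+\varepsilon})$, and the exponent $\gamma/(2+\gamma)$ cannot be lowered.

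\subsection*{Related Literature}

\paragraph{Regret in continuous-time RL}
\citet{WZ} introduced RL for the continuous-time MV problem, and \citet{LWZ} incorporate no-shorting constraints. Two recent papers are closest to ours. \citet{CYZ} obtain a nearly inverse-linear last-iterate rate for a model-based algorithm with one stock and constant coefficients. They use the fact that first-order policy errors cancel at the optimum. The same fact, combined with the mean-square estimate in \citet[Theorem 2]{HJZ}, gives polylogarithmic regret with a market-dependent exponent. \citet{CCW} study one stock with latent stochastic volatility and a correctly specified parametric family. For iterations started near the true parameter, they obtain a sampling error inversely proportional to the batch size. We know of no earlier lower bound or optimal constant for the regret studied here, and of no global regret bound with general factors or jumps. For expected-cost linear--quadratic problems, \citet{BGHZ} prove logarithmic regret for a model-based method.

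\paragraph{Geometry of MV portfolios}
The Hilbert space description of efficient portfolios is classical \citep{HR}; \citet{BJ} expresses it as a regression of the constant $1$ on excess returns. \citet{CK} describe efficient strategies in general semimartingale markets. \citet{Br} estimates portfolio policies from Euler equations, and \citet{BS} represent dynamic strategies by managed portfolios. For the Sharpe ratio lost to estimation in static problems, see \citet{PS}.

\paragraph{Statistical methods}
Our first algorithm combines optimal instruments \citep{Ha,Ch}, regularized weighting of many moments \citep{CF}, and a one-step correction with sample splitting \citep{Bi}. The lower bound uses the van Trees inequality \citep{GL}. Its almost-everywhere form follows the ideas of \citet{LC} and \citet{Ri}. The second algorithm applies complexity regularization \citep{Ba} to a clipped loss.

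\medskip
Section \ref{sec:market} formulates the problem, and Section \ref{sec:foundation} develops the moment conditions. Section \ref{sec:main} presents the algorithm and the matching bounds. Section \ref{sec:general} treats general approximators, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Mean--Variance Portfolio Choice in an Unknown Market}\label{sec:market}

\subsection{Market environment and strategies}

Let $R$ be the $\R^d$-valued cumulative excess return, so that $R(0)=0$ and
\[
\dd R^i(t)=\frac{\dd S^i(t)}{S^i(t-)}-\frac{\dd S^0(t)}{S^0(t)},
\]
where $S^0$ is the risk-free asset. Let $F$ be an observable finite-dimensional c\`adl\`ag factor process. A \emph{market} is a law $\p$ of $(R,F)$ on $[0,T]$ under which $R$ is a semimartingale and $\bar R=\sup_{t\le T}|R(t)|\in L^2$. The filtration $(\f_t)$ is the usual augmentation of the natural one. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_q$ for the $L^q$ norm.

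A portfolio $u$ of discounted dollar amounts produces the \emph{gain} $G=x^u(T)-x_0=\int_0^Tu^\top\dd R$. Its Sharpe ratio is $\SR(G)=\E[G]/\sqrt{\Var G}$, with $\SR(0)=0$.

A \emph{test gain} has the form $\mathbf 1_A\,(R^i(t')-R^i(t))$. Here $t<t'$ are rational multiples of $T$ in $[0,T]$. The event $A$ requires finitely many coordinates of $(R,F)$, observed at such times up to $t$, to lie below given rational levels; the empty requirement is allowed. Fix an enumeration $g_1,g_2,\dots$ of the test gains, independent of the market. Let $\G_0$ be their linear span. The space $\G$ of \emph{admissible gains} is the closure of $\G_0$ in $L^2(\p)$.

Let $G_*$ be the orthogonal projection of $1$ on $\G$, and put $Y_*=1-G_*$. Thus
\begin{equation}\label{eq:orth}
\E[Y_*G]=0\quad\text{for all }G\in\G,\qquad \ell:=\E[Y_*^2]=\E[Y_*].
\end{equation}
We always assume $0<\ell<1$. This says that $1$ is not an admissible gain and that some admissible gain has nonzero mean.

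As in \citet{ZL} and \citet{HJZ}, a predictable $\R^d$-valued \emph{policy} $\phi$ and a multiplier $w>x_0$ define the portfolio $u(t)=-\phi(t)(x(t-)-w)$. Its gain is $(w-x_0)(1-Y^\phi(T))$, where
\begin{equation}\label{eq:Y}
\dd Y^\phi(t)=-Y^\phi(t-)\,\phi(t)^\top\dd R(t),\qquad Y^\phi(0)=1.
\end{equation}
Its Sharpe ratio does not depend on $w$.

For examples we use \emph{regular} markets. In these, $R$ is an It\^o semimartingale whose drift $a(t)$ (with all jumps compensated) and diffusion matrix $\Sigma(t)$ are bounded. Moreover, $\Sigma(t)$ is uniformly positive definite, and the jump kernel $K_t$ has $\int|y|^qK_t(\dd y)$ bounded for each $q\ge2$. The coefficients may depend on the factors and the past in any way. In a regular market, $\G$ contains the gain of every predictable $u$ with $\E\int_0^T|u|^2\dd t<\infty$; see Appendix \ref{app:examples}.

\subsection{Learning rules and regret}

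Episodes are independent draws from $\p$. The investor is a price taker who observes $(R,F)$. She can therefore compute the gain that any strategy would have earned in a past episode, a feature also used for training by \citet{HJZ}.

A \emph{learning rule} for a family of markets measurably selects a gain $G_n$ from the first $n-1$ episodes. The gain must be admissible in each market of the family, but need not come from a policy of the form \eqref{eq:Y}. Define
\[
\gap(G)=\sup_{G'\in\G}\SR(G')-\SR(G),\qquad
\Reg_N(\p)=\sum_{n=1}^N\E[\gap(G_n)],
\]
where $\SR(G_n)$ is computed with the past episodes held fixed. In the Black--Scholes market this is the regret of \citet[Theorem 4]{HJZ}.

\section{Foundation of the Learning Algorithms}\label{sec:foundation}

\subsection{The Sharpe ratio as a correlation}

Put $s=\sqrt{1/\ell-1}$ and $\omega=s/(2\ell(1-\ell))$. For a finite measure $\nu$, consider $L^2(\nu)$ modulo constants, with norm $\|X\|_\nu^2=\min_{a\in\R}\int(X-a)^2\dd\nu$. Let $\Pi_\nu(X)$ be the orthogonal projector on the span of $X$ in this space, and let $\|\cdot\|_{\rm HS}$ be the Hilbert--Schmidt norm.

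\begin{lemma}\label{lem:geometry}
The maximal Sharpe ratio is $s$. For $G\in\G$, with $\corr(0,G_*)=0$,
\begin{equation}\label{eq:gap}
\gap(G)=s\,(1-\corr(G,G_*))\le4\omega\|G-G_*\|_2^2 .
\end{equation}
Moreover, for every measure $\nu\le\p$,
\begin{equation}\label{eq:proj}
\gap(G)\ge\frac\omega2\,\|Y_*\|_\nu^2\,\|\Pi_\nu(G)-\Pi_\nu(Y_*)\|_{\rm HS}^2 .
\end{equation}
\end{lemma}

The identity in \eqref{eq:gap} is classical. Inequality \eqref{eq:proj} is what allows our lower bounds to cover arbitrary strategies. If $\nu$ lies below every market of a family, it turns any learning rule into an estimator with quadratic loss in one fixed Hilbert space.

\subsection{Moment conditions and the choice of instruments}

Let $\{\phi_\theta:\theta\in\R^p\}$ be a policy class and write $Y_\theta=Y^{\phi_\theta}(T)$. Set
\[
\Lambda_L=1+2\bar R+\sup_{|\theta|\le L}\big(|Y_\theta|+|\nabla Y_\theta|+|\nabla^2Y_\theta|\big).
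\]

\begin{assumption}\label{A1}
(i) Each $1-Y_\theta$ lies in $\G$, the map $\theta\mapsto Y_\theta$ is almost surely $C^2$, and $\Lambda_L\in L^{32}$ for all $L$.
(ii) For all $\theta\ne\theta'$, we have $\|Y_\theta-Y_{\theta'}\|_2>0$ and $\E[\nabla Y_\theta\nabla Y_\theta^\top]\succ0$.
(iii) $Y_{\theta^*}=Y_*$ for some $\theta^*$.
\end{assumption}

By \eqref{eq:orth}, $\theta^*$ solves $\E[Y_\theta h]=0$ for every vector $h$ of admissible gains. This equation involves neither the market coefficients nor a value function. The choice of the \emph{instrument} $h$ determines the regret constant. With $\dot Y=\nabla Y_{\theta^*}$, define
\begin{align}
H&=\omega\Big(\E[\dot Y\dot Y^\top]-\frac{\E[\dot Y]\,\E[\dot Y]^\top}{1-\ell}\Big),\label{eq:H}\\
\kappa(\p)&=\inf\Big\{\tr\big(H\,\E[Y_*^2hh^\top]\big):\ h\in\G_0^p,\ \E[h\dot Y^\top]=I\Big\}.\label{eq:kappa}
\end{align}
The matrix $H$ is the quadratic part of the gap at $\theta^*$; see \eqref{eq:taylor}. The components of $\dot Y$ lie in $\G$, being $L^2$ limits of difference quotients. Approximating them in $\G_0$ and normalizing gives a feasible $h$, so $\kappa(\p)<\infty$.

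\section{An Algorithm with Optimal Regret}\label{sec:main}

\subsection{The algorithm}

Algorithm \ref{alg} uses a vanishing fraction of the episodes to find a pilot parameter and an instrument. It uses the remaining episodes for one correction step. The pilot is the \emph{smallest} parameter that passes the moment test. Whenever $\theta^*$ passes, the pilot has norm at most $|\theta^*|$, which is why no prior bound on $\theta^*$ is needed.

\begin{algorithm}[h]
\caption{Policy for episode $n+1$}\label{alg}
For $n<8$ use $\theta_{n+1}=0$. Otherwise put $n_1=\lceil n/\log n\rceil$, $m=\lceil\log n\rceil$, $\epsilon=n_1^{-1/3}$, $\delta=1/\log n$, and $\bg=(2^{-j}g_j)_{j\le m}$. Let $\hE$ denote the average over the first $n_1$ episodes, and let the superscript $(i)$ refer to episode $i$.
\begin{enumerate}
\item Let $\tilde\theta$ be a point of least norm in $\{\theta:|\hE[Y_\theta\bg]|\le\epsilon\}$. Break ties lexicographically, and take $\tilde\theta=0$ if the set is empty.
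\item Compute $\hat A=\hE[\bg\nabla Y_{\tilde\theta}^\top]$, $\hat S=\hE[Y_{\tilde\theta}^2\bg\bg^\top]+\delta I$, and
\[
W=(\hat A^\top\hat S^{-1}\hat A)^{-1}\hat A^\top\hat S^{-1}.
\]
Take $W=0$ if $\hat A$ has rank less than $p$.
\item Execute the policy $\phi_{\theta_{n+1}}$ with multiplier $w_{n+1}$, where
\[
\theta_{n+1}=\tilde\theta-\frac1{n-n_1}\sum_{i=n_1+1}^nY^{(i)}_{\tilde\theta}\,W\bg^{(i)},\qquad
w_{n+1}=x_0+\frac{z-x_0}{\max\{1-\hE[Y_{\tilde\theta}],\delta\}} .
\]
\end{enumerate}
\end{algorithm}

Here $z>x_0$ is the target mean of terminal wealth. The multiplier serves only to meet this target and does not affect the regret.

\subsection{Regret bound in Sharpe ratio}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{A1}, Algorithm \ref{alg} satisfies $\limsup_n n\,\E[\gap(G_n)]\le\kappa(\p)$. Consequently,
\[
\Reg_N(\p)\le(\kappa(\p)+o(1))\log N .
\]
Moreover, $w_n\to w^*=x_0+(z-x_0)/(1-\ell)$ almost surely.
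\end{theorem}

The proof is in Appendix \ref{app:upper}. The benchmark is the best of all admissible strategies, and no Markov property is assumed.

\subsection{A matching lower bound}

\begin{assumption}\label{A2}
(i) Each $1-Y_\theta$ is an $L^4$ limit of elements of $\G_0$, and each $\Lambda_L$ has all moments. On some neighborhood of $\theta^*$, $Y_\theta>0$ and the supremum of $1/Y_\theta$ has all moments.
(ii) $\f_0$ is trivial, all martingales are continuous, and $\E[Y_*^2|\f_t]\le C\,\E[Y_*|\f_t]^2$ for some $C$ and all $t$.
\end{assumption}

The last inequality is the reverse H\"older condition of MV hedging \citep{DMSSS}. Let $\mathcal S$ be the $L^2$ closure of $\{Y_*g:g\in\G_0\}$. Put $V=\dot Y/Y_*$, let $V_{\mathcal S}$ be its componentwise projection on $\mathcal S$, and set $\mathcal I=\E[V_{\mathcal S}V_{\mathcal S}^\top]$.

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{A1} and \ref{A2}, $\mathcal I\succ0$ and $\kappa(\p)=\tr(H\mathcal I^{-1})$. For every $\varepsilon>0$ there are an open ball $U$ centered at $\theta^*$ and equivalent markets $\{\p_\theta:\theta\in U\}$, with $\p_{\theta^*}=\p$, such that:
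\begin{enumerate}
\item[(a)] each $\p_\theta$ satisfies Assumption \ref{A1} with optimal parameter $\theta$, and $\kappa(\p_\theta)\le\kappa(\p)+\varepsilon$;
\item[(b)] every learning rule for this family satisfies, for Lebesgue-almost every $\theta\in U$,
\[
\limsup_{N\to\infty}\frac{\Reg_N(\p_\theta)}{\log N}\ge\kappa(\p)-\varepsilon .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. An exceptional set is unavoidable, since a rule that always plays $\phi_\theta$ has no regret under $\p_\theta$. The alternative markets are obtained by changing drifts, possibly in a path-dependent way. Thus $\kappa(\p)$ is optimal for an investor who knows that her policy class is adequate but has no model of the market. In the Black--Scholes case the alternatives are themselves Black--Scholes markets, so knowing the model does not help.

\subsection{Black--Scholes and other markets}

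\begin{proposition}\label{prop:regular}
In a regular market, let $\phi_\theta(t)=\Psi(t)\theta$ with a bounded predictable $d\times p$ matrix $\Psi$ of features. Suppose that $\E\int_0^T|Y^{\phi_\theta}(t-)\Psi(t)v|^2\dd t>0$ for all $\theta$ and all $v\neq0$. Then Assumption \ref{A1}(i)--(ii) holds. If also Assumption \ref{A1}(iii) holds, $\f_0$ is trivial and all martingales are continuous, then Assumption \ref{A2} holds.
\end{proposition}

Without jumps, the condition on $\Psi$ is linear independence of the features. It always holds for $\Psi=I$, the class of \citet{HJZ}. Assumption \ref{A1}(iii) allows factors correlated with returns, provided the features span the resulting hedging demand. Here are two regular settings where it can be checked directly.
\begin{itemize}
\item \emph{Jumps.} Let $R$ be a L\'evy process with mean rate $a\ne0$ and covariance rate $\Sigma_0$, jumps included. Take $\Psi=I$ and $\theta^*=\Sigma_0^{-1}a$. By It\^o's formula, $Z(t)=e^{ta^\top\theta^*}Y^{\phi_{\theta^*}}(t)$ and $Z(t)R(t)$ are martingales, which gives \eqref{eq:orth}.
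\item \emph{Stochastic volatility and risk premia.} Let $\dd R=\sigma\sigma^\top\Psi\theta^*\dd t+\sigma\,\dd B$. Here $\sigma$ and $\Psi$ are functions of $(t,F(t-))$, and $F$ is independent of the Brownian motion $B$. Given $F$, the variable $Y_{\theta^*}$ is proportional to a risk-neutral density, so \eqref{eq:orth} holds. Both $\sigma$ and the law of $F$ may be unknown.
\end{itemize}

\begin{corollary}\label{cor:BS}
In a Black--Scholes market with $\Sigma\succ0$ and $\mu-r\ne0$, Algorithm \ref{alg} with $\phi_\theta\equiv\theta$ satisfies \eqref{eq:BS}. For fixed $\Sigma$ and $r$, every learning rule for these markets satisfies
\[
\limsup_{N\to\infty}\frac{\Reg_N}{\log N}\ge\kappa_{\rm BS}\qquad\text{for almost every }\mu .
\]
\end{corollary}

Learning the instrument matters even here. The first-order condition for minimizing $\E[Y_\theta^2]$ corresponds to the instrument $h=\E[\dot Y\dot Y^\top]^{-1}\dot Y$. For this choice, the objective in \eqref{eq:kappa} is at least $e^{4k}\kappa_{\rm BS}$. This claim and the two results above are proved in Appendix \ref{app:examples}.

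\section{General Function Approximators}\label{sec:general}

We now drop Assumptions \ref{A1} and \ref{A2}. Let $\{1-Y_\alpha\}$ be any countable family of admissible gains, for instance those of neural-network policies with rational weights. Choose penalties $c_\alpha\ge0$ with $\sum_\alpha e^{-c_\alpha}\le1$ and a clipping level $L\ge1$. After $n$ episodes, play $G_{n+1}=1-Y_{\hat\alpha}$, where
\begin{equation}\label{eq:erm}
\hat\alpha\in\arg\min_\alpha\Big\{\sum_{i=1}^n\min\{(Y_\alpha^{(i)})^2,L^2\}+8L^2c_\alpha\Big\}.
\end{equation}
The minimum exists because only finitely many penalties lie below any given level. The family, the penalties and $L$ may depend on $n$.

\begin{theorem}\label{thm:oracle}
Let $\tau$ be the supremum of $\E[(Y^2-L^2)^+]$ over $Y\in\{Y_\alpha\}\cup\{Y_*\}$. In every market,
\[
\E[\gap(G_{n+1})]\le8\omega\Big(\inf_\alpha\Big\{\|Y_\alpha-Y_*\|_2^2+\frac{8L^2c_\alpha}{n}\Big\}+2\tau\Big).
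\]
\end{theorem}

\begin{corollary}\label{cor:rates}
\begin{enumerate}
\item[(a)] A single rule of the form \eqref{eq:erm} has $\Reg_N=o(N)$ in every market with $\bar R\in L^4$.
\item[(b)] Let $\Phi$ be a uniformly bounded class of policies with $\eta$-nets in the supremum norm of log-cardinality $O(\eta^{-\gamma})$. For each $\varepsilon>0$, a rule of the form \eqref{eq:erm} has
\[
\Reg_N=O\big(N^{\gamma/(2+\gamma)+\varepsilon}\big)
\]
in every regular market where $Y_*=Y^\phi(T)$ for some $\phi\in\Phi$.
\item[(c)] Let $\Phi=\{\lambda(F(t-)):\|\lambda-1\|_{C^\beta([0,1]^D)}\le1\}$, for which $\gamma=D/\beta$. There are a family of one-stock markets as in (b) and a constant $c>0$ such that every rule has worst-case regret at least $cN^{\gamma/(2+\gamma)}$ over this family.
\end{enumerate}
\end{corollary}

The value of $\gamma$ in (c) is the classical entropy exponent of a H\"older ball. For a fixed neural-network architecture with Lipschitz activations and bounded inputs and weights, (b) applies with every $\gamma>0$. If such a network can represent the efficient policy, regret $O(N^\varepsilon)$ is attainable without identifiability. The proofs are in Appendix \ref{app:general}.

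\section{Conclusions}\label{sec:conclusion}

In the Black--Scholes market, the cost of learning an efficient strategy is $\kappa_{\rm BS}\log N$ to leading order, and a model-free method attains it. Logarithmic regret extends to markets with factors and jumps for smooth, correctly specified policy classes. For larger classes, metric entropy governs the exponent.

The results have limits. Algorithm \ref{alg} is a batch method with a global search over $\theta$, so it costs more to run than the actor--critic recursion of \citet{HJZ}. We make no claim about its empirical performance. Theorem \ref{thm:upper} is asymptotic, and we prove optimality of its constant only when martingales are continuous. Discrete observation, dependent episodes and price impact are not treated.

\appendix
\section{Proofs of Statements}

\subsection{Proof of Lemma \ref{lem:geometry}}

By \eqref{eq:orth}, the only constant in $\G$ is $0$. Also $\E[GG_*]=\E[G]$, so $\Cov(G,G_*)=\ell\,\E[G]$. In particular $\Var G_*=\ell(1-\ell)$, and hence $\SR(G)=s\corr(G,G_*)$.

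For nonzero vectors $x,y$ in a Hilbert space,
\[
1-\cos(x,y)=\frac12\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|^2\le\frac{2\|x-y\|^2}{\|y\|^2}.
\]
Applying this to the centered gains proves \eqref{eq:gap}; the case $G=0$ is immediate. With $\rho=\corr(G,G_*)$, we have
\[
\gap(G)\ge\frac s2(1-\rho^2)=\omega\min_c\Var(Y_*-cG)\ge\omega\min_c\|Y_*-cG\|_\nu^2 .
\]
If $\|X\|_\nu$ and $\|X'\|_\nu$ are positive, then
\begin{equation}\label{eq:sine}
\min_c\|X-cX'\|_\nu^2=\tfrac12\|X\|_\nu^2\,\|\Pi_\nu(X)-\Pi_\nu(X')\|^2_{\rm HS},
\end{equation}
because both sides equal $\|X\|_\nu^2$ times the squared sine of the angle. If either norm vanishes, \eqref{eq:sine} holds with ``$\ge$''. This proves \eqref{eq:proj}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Fix $h$ feasible in \eqref{eq:kappa}. Let $K=\{|\theta|\le|\theta^*|\}$ and $\Lambda=\Lambda_{|\theta^*|+1}$, so that $|\bg|\le\Lambda$. Constants may depend on $\p$, the policy class and $h$, but not on $n$ or $m$. We take $n$ sufficiently large.

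\subsubsection*{Expansion of the gap}

Let $\bar Y_\theta$ be $Y_\theta$ centered and scaled to unit variance. By \eqref{eq:gap}, $\gap(1-Y_\theta)=\frac s2\|\bar Y_\theta-\bar Y_{\theta^*}\|_2^2$ near $\theta^*$. With $x=\theta-\theta^*$, we have $\|Y_\theta-Y_*-x^\top\dot Y\|_2\le C|x|^2$ for $|x|\le1$. The derivative of $y\mapsto y/\|y\|$ is the projection orthogonal to $y$, divided by $\|y\|$. The Gram matrix of $\nabla\bar Y_{\theta^*}$ is therefore $J/\Var Y_*$, where
\[
J=\Cov(\dot Y)-\frac{\Cov(\dot Y,Y_*)\Cov(\dot Y,Y_*)^\top}{\Var Y_*}.
\]
Since $\Cov(\dot Y,Y_*)=-\ell\,\E[\dot Y]$, we get $\omega J=H$. Hence $H\succeq0$ and
\begin{equation}\label{eq:taylor}
\gap(1-Y_{\theta^*+x})\le x^\top Hx+C|x|^3
\end{equation}
for small $x$. The gap never exceeds $2s$, so \eqref{eq:taylor} holds for all $x$ after enlarging $C$.

\subsubsection*{Identification}

Consider the $C^1$ map $M_\infty(\theta)=(2^{-j}\E[Y_\theta g_j])_{j\ge1}$ into the square-summable sequences. If $M_\infty(\theta)=0$, then $Y_\theta-Y_*$ lies in $\G$ and is orthogonal to $\G$, so $\theta=\theta^*$. For $v\ne0$, the variable $v^\top\dot Y$ is a nonzero element of $\G$, so the derivative of $M_\infty$ at $\theta^*$ is injective. By compactness, there is $c_0>0$ with $|M_\infty(\theta)|\ge3c_0|\theta-\theta^*|$ on $K$.

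On $K$, the coordinates of $M_\infty(\theta)$ beyond the $m$-th have norm at most $C2^{-m}|\theta-\theta^*|$. Thus $M(\theta)=\E[Y_\theta\bg]$ satisfies
\begin{equation}\label{eq:ident}
|M(\theta)|\ge2c_0|\theta-\theta^*|,\qquad\theta\in K .
\end{equation}

\subsubsection*{Accuracy of the pilot}

Fix a finite $\eta$-net of $K$ containing $\theta^*$, where $\eta(2\E[\Lambda^4]+1)=c_0/2$. Let $\mathcal E_n$ be the event that $|(\hE-\E)X|\le\epsilon$ for each of
\[
X=Y_*\bg,\qquad X=Y_*^2\bg\bg^\top,\qquad X=\Lambda^4,\qquad X=\bg\nabla Y_\theta^\top\ \ (\theta\text{ in the net}).
\]
Each satisfies $|X|\le\Lambda^4\in L^8$. The Marcinkiewicz--Zygmund inequality, whose constant in Euclidean spaces does not depend on the dimension, gives $\E|(\hE-\E)X|^8\le Cn_1^{-4}$. Therefore
\begin{equation}\label{eq:bad}
\p(\mathcal E_n^c)\le Cn_1^{-4/3}=o(1/n).
\end{equation}

From now on we work on $\mathcal E_n$. Then $\theta^*$ passes the test in Step 1, so $\tilde\theta\in K$. Since $\theta\mapsto\bg\nabla Y_\theta^\top$ is $\Lambda^4$-Lipschitz on $K$,
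\[
\sup_{\theta\in K}|(\hE-\E)[\bg\nabla Y_\theta^\top]|\le\epsilon+\eta(2\E[\Lambda^4]+1)\le c_0 .
\]
Put $e=\tilde\theta-\theta^*$. By \eqref{eq:ident} and the mean value inequality,
\[
2c_0|e|\le|M(\tilde\theta)|\le|\hE[Y_{\tilde\theta}\bg]|+|(\hE-\E)[Y_*\bg]|+c_0|e|\le2\epsilon+c_0|e| .
\]
Hence $|e|\le2\epsilon/c_0$. Write $A=\E[\bg\dot Y^\top]$ and $S(\theta)=\E[Y_\theta^2\bg\bg^\top]$. The integrands $\bg\nabla Y_\theta^\top$ and $Y_\theta^2\bg\bg^\top$ are $2\Lambda^4$-Lipschitz on $K$, so
\begin{equation}\label{eq:AS}
|\hat A-A|+|\hat S-\delta I-S(\theta^*)|+|S(\tilde\theta)-S(\theta^*)|\le C\epsilon .
\end{equation}
Since $\epsilon=o(\delta)$, it follows that $S(\tilde\theta)\preceq\hat S$.

\subsubsection*{Quality of the learned instrument}

For large $m$ we have $h=W_0\bg$, where $W_0$ is a fixed matrix padded with zero columns and $W_0A=I$. By \eqref{eq:AS}, $W_0\hat A=I+O(\epsilon)$. So $\hat A$ has rank $p$, and
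\[
W_1=(W_0\hat A)^{-1}W_0=W_0+O(\epsilon)
\]
satisfies $W_1\hat A=I=W\hat A$. The definition of $W$ then gives $(W_1-W)\hat SW^\top=0$. Consequently,
\begin{equation}\label{eq:GM}
WS(\tilde\theta)W^\top\preceq W\hat SW^\top\preceq W_1\hat SW_1^\top=\E[Y_*^2hh^\top]+O(\delta).
\end{equation}
Since $\hat S\succeq\delta I$, we also obtain $|W|^2\le C/\delta$.

\subsubsection*{The correction step}

Condition on the first $n_1$ episodes. Write $\theta_{n+1}-\theta^*=\xi-\zeta$, where $\xi=e-WM(\tilde\theta)$ and $\zeta$ is the centered average of the $n-n_1$ independent vectors $Y_{\tilde\theta}^{(i)}W\bg^{(i)}$.

Taylor's formula gives $|M(\tilde\theta)-Ae|\le C|e|^2$. Using $W\hat A=I$,
\[
|\xi|=|W(\hat Ae-M(\tilde\theta))|\le C\delta^{-1/2}\epsilon^2=o(n^{-1/2}).
\]
By \eqref{eq:GM}, the conditional covariance of $\zeta$ is at most $(\E[Y_*^2hh^\top]+C\delta I)/(n-n_1)$. The conditional fourth moment of $|\zeta|$ is at most $C|W|^4n^{-2}\le C(\delta n)^{-2}$, so its third moment is $o(1/n)$. These bounds are uniform on $\mathcal E_n$.

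Insert them in \eqref{eq:taylor}, and on $\mathcal E_n^c$ use \eqref{eq:bad} and $\gap\le2s$. Since $n_1=o(n)$,
\[
\limsup_n\,n\,\E[\gap(G_{n+1})]\le\tr\big(H\,\E[Y_*^2hh^\top]\big).
\]
Taking the infimum over $h$ and summing over $n$ proves the regret bound.

Finally, the bound in \eqref{eq:bad} is summable in $n$. So $\tilde\theta\to\theta^*$ almost surely by the Borel--Cantelli lemma. Eventually $|\hE[Y_{\tilde\theta}-Y_*]|\le|e|\,\hE[\Lambda]$, and the strong law gives $\hE[Y_{\tilde\theta}]\to\ell$. Hence $w_n\to w^*$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We begin with an almost-everywhere information inequality for cumulative risk.

\begin{lemma}\label{lem:VT}
Let $U\subset\R^p$ be an open ball. Let $f_\theta$, $\theta\in U$, be positive probability densities with respect to $\p$ that are $C^1$ in $\theta$. Suppose that $\sup_U(f_\theta+|\nabla\log f_\theta|)$ has all moments and that the Fisher information $\mathcal J(\theta)$ is nonsingular. Let $\psi$ be a Lipschitz $C^1$ map from $U$ to a separable Hilbert space, and let $\Gamma(\theta)$ be the Gram matrix of its partial derivatives. Assume $\tr(\Gamma\mathcal J^{-1})\ge\kappa_0$ on $U$.

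Then, for any estimators $\hat\psi_n$ based on $n$ independent observations, the risks $r_n(\theta)=\E_\theta\|\hat\psi_n-\psi(\theta)\|^2$ satisfy
\[
\limsup_N\frac1{\log N}\sum_{n\le N}r_n(\theta)\ge\kappa_0\qquad\text{for almost every }\theta\in U .
\]
\end{lemma}

\begin{proof}
We use the van Trees inequality \citep{GL} in the following form. Let $\pi$ be a smooth density with compact support in $U$ and finite information matrix $\mathcal J_\pi$. For a bounded estimator $\hat\psi$,
\begin{equation}\label{eq:VT}
\int\E_\theta\|\hat\psi-\psi(\theta)\|^2\pi(\theta)\,\dd\theta\ge\tr\big(\bar D^*\bar D\,(n\bar{\mathcal J}+\mathcal J_\pi)^{-1}\big),
\end{equation}
where $\bar D$ and $\bar{\mathcal J}$ are the $\pi$-averages of $D\psi$ and $\mathcal J$. Indeed, the joint score $\nabla\log(\pi f_\theta^{\otimes n})$ has second moment $n\bar{\mathcal J}+\mathcal J_\pi$. Its cross moment with $\hat\psi-\psi(\theta)$ is $\bar D$, by integration by parts. Bessel's inequality in each coordinate gives \eqref{eq:VT}.

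Let $E\subset U$ be compact, and let $q$ be a smooth compactly supported density with finite information $\mathcal J_q$. For $\theta_0\in E$ and large $n$, let $\pi$ be the law of $\theta_0+y/\sqrt n$ with $y\sim q$. On its support, $\psi$ lies in the ball of radius $C_q/\sqrt n$ about $\psi(\theta_0)$. Projecting $\hat\psi_n$ on this ball gives an estimator with risk at most $\bar r_n/n$ on that support, where $\bar r_n=\min\{nr_n,4C_q^2\}$. Since $\mathcal J_\pi=n\mathcal J_q$, inequality \eqref{eq:VT} yields
\[
\liminf_n\int\bar r_n(\theta_0+y/\sqrt n)\,q(y)\,\dd y\ge\tr\big(\Gamma(\theta_0)(\mathcal J(\theta_0)+\mathcal J_q)^{-1}\big).
\]
Integrate over $\theta_0\in E$ and apply Fatou's lemma. The $\bar r_n$ are uniformly bounded and translations of $\mathbf 1_E$ are continuous in $L^1$, so the shift $y/\sqrt n$ changes the integral by $o(1)$. Dilating $q$ so that $\mathcal J_q\downarrow0$, we obtain
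\begin{equation}\label{eq:E}
\liminf_n\,n\int_Er_n(\theta)\,\dd\theta\ge\kappa_0\operatorname{Leb}(E).
\end{equation}

If the conclusion failed, there would be $\kappa_1<\kappa_0$, an integer $N_0$ and a compact $E$ of positive measure on which $\sum_{n\le N}r_n\le\kappa_1\log N$ for all $N\ge N_0$. Integrating over $E$ contradicts \eqref{eq:E}.
\end{proof}

\subsubsection*{The formula for $\kappa$}

For $h\in\G_0^p$ we have $\E[h\dot Y^\top]=\E[(Y_*h)V_{\mathcal S}^\top]$. If $v^\top V_{\mathcal S}=0$, then $v^\top\dot Y\in\G$ is orthogonal to $\G_0$, so $v=0$. Thus $\mathcal I\succ0$.

For feasible $h$, expanding the second moment of $Y_*h-\mathcal I^{-1}V_{\mathcal S}$ gives $\E[Y_*^2hh^\top]\succeq\mathcal I^{-1}$. Conversely, choose $h_l\in\G_0^p$ with $Y_*h_l\to\mathcal I^{-1}V_{\mathcal S}$ in $L^2$. Then $\E[h_l\dot Y^\top]\to I$, and the feasible instruments $\E[h_l\dot Y^\top]^{-1}h_l$ attain this bound in the limit. Hence $\kappa(\p)=\tr(H\mathcal I^{-1})$.

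\subsubsection*{Bounded perturbations orthogonal to all gains}

Put $b^\circ=V-V_{\mathcal S}$, whose components are orthogonal to $\mathcal S$. We show that $b^\circ$ is an $L^2$ limit of \emph{bounded} vectors with the same property.

Suppose $Z$ and $Z\bar R$ are integrable and $\E[Zg_j]=0$ for all $j$. The monotone class theorem and right-continuity give $\E[Z\mathbf 1_A(R(t')-R(t))]=0$ for all $t<t'$ and $A\in\f_t$. Thus $\E[Z|\f_t]R(t)$ is a martingale.

Define $\dd\mathbb Q=(Y_*/\ell)\,\dd\p$ and $b(t)=\E^{\mathbb Q}[b^\circ|\f_t]$. Taking $Z=Y_*$ and $Z=Y_*b^\circ_i$ shows that $R$ and $b_iR$ are $\mathbb Q$-martingales. Both $R$ and $b$ are continuous by Assumption \ref{A2}(ii), so $[b_i,R]=0$.

Let $\tau_l=\inf\{t:|b(t)|\ge l\}\wedge T$ for $l>|b(0)|$. Then $b_i(t\wedge\tau_l)R(t)$ is a local $\mathbb Q$-martingale dominated by $l\bar R$, hence a martingale. It follows that $\E[Y_*b(\tau_l)g_j]=0$ for all $j$.

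By Bayes' formula, Cauchy--Schwarz and the reverse H\"older condition,
\[
|b(\tau_l)|^2\le\E[|b^\circ|^2|\f_{\tau_l}]\,\frac{\E[Y_*^2|\f_{\tau_l}]}{\E[Y_*|\f_{\tau_l}]^2}\le C\,\E[|b^\circ|^2|\f_{\tau_l}].
\]
The condition applies at stopping times because the martingales in it are continuous. So $|b(\tau_l)|^2$ is uniformly integrable. Since $b(\tau_l)\to b^\circ$ almost surely, the convergence also holds in $L^2$.

Elements of $\mathcal S$ have mean zero by \eqref{eq:orth}, so $\Cov(V-b^\circ)=\mathcal I$. We may therefore fix a bounded $b\perp\mathcal S$ with $\Cov(V-b)\succ0$ and
\begin{equation}\label{eq:b}
\tr\big(H\Cov(V-b)^{-1}\big)>\kappa(\p)-\varepsilon .
\end{equation}

\subsubsection*{The alternative markets}

Let $U$ be a small ball about $\theta^*$ on which $|(\theta-\theta^*)^\top b|\le1/2$. Define
\begin{equation}\label{eq:alt}
\frac{\dd\p_\theta}{\dd\p}=f_\theta=c(\theta)\,\frac{Y_*}{Y_\theta}\,\big(1+(\theta-\theta^*)^\top b\big),
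\end{equation}
where $c(\theta)$ is the normalizing constant. Assumption \ref{A2}(i) gives the moment bounds required in Lemma \ref{lem:VT}. It also justifies dominated convergence below.

By H\"older's inequality and equivalence of the measures, Assumption \ref{A1}(i)--(ii) holds under $\p_\theta$. For admissibility, note that convergence in $L^4(\p)$ implies convergence in $L^2(\p_\theta)$. For every $j$,
\[
\E_\theta[Y_\theta g_j]=c(\theta)\,\E\big[Y_*(1+(\theta-\theta^*)^\top b)g_j\big]=0 .
\]
So $1-Y_\theta$ is the projection of $1$ on the admissible gains under $\p_\theta$. By continuity, $0<\E_\theta[Y_\theta^2]<1$ if $U$ is small.

Next take $h$ within $\varepsilon/2$ of the infimum \eqref{eq:kappa}. The instrument $\E_\theta[h\nabla Y_\theta^\top]^{-1}h$ is feasible under $\p_\theta$, and its objective value is continuous at $\theta^*$. Shrinking $U$ gives $\kappa(\p_\theta)\le\kappa(\p)+\varepsilon$. This proves (a).

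\subsubsection*{From strategies to estimators}

Let $\nu=(\inf_{\theta\in U}f_\theta)\,\p$, so that $\nu\le\p_\theta$ for all $\theta\in U$. Write $\omega_\theta$ for the value of $\omega$ under $\p_\theta$, and put
\[
a_U=\inf_{\theta\in U}\omega_\theta\|Y_\theta\|_\nu^2,\qquad
\psi(\theta)=\sqrt{a_U/2}\;\Pi_\nu(Y_\theta),\qquad
\hat\psi_n=\sqrt{a_U/2}\;\Pi_\nu(G_{n+1}).
\]
By \eqref{eq:proj}, the gap of $G_{n+1}$ under $\p_\theta$ is at least $\|\hat\psi_n-\psi(\theta)\|^2_{\rm HS}$.

For small $U$, the unit vector $y_\theta=Y_\theta/\|Y_\theta\|_\nu$ is Lipschitz and $C^1$ in $\theta$, and $\Pi_\nu(Y_\theta)=y_\theta\otimes y_\theta$. Since $\partial_iy_\theta\perp y_\theta$, the Gram matrix of $D\psi$ has entries
\[
\Gamma_{ij}(\theta)=a_U\langle\partial_iy_\theta,\partial_jy_\theta\rangle_\nu .
\]
As $U$ shrinks, $\inf_Uf_\theta\uparrow1$ almost surely. Dominated convergence gives $a_U\to\omega\Var Y_*$ and, uniformly over $\theta\in U$,
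\[
\Gamma(\theta)\to\omega\Var Y_*\cdot\frac{J}{\Var Y_*}=H,
\]
with $J$ as in Appendix \ref{app:upper}.

The score of \eqref{eq:alt} at $\theta^*$ is $b-V$ minus its mean. Thus $\mathcal J(\theta^*)=\Cov(V-b)$, and $\mathcal J$ is continuous. By \eqref{eq:b}, $\tr(\Gamma\mathcal J^{-1})\ge\kappa(\p)-\varepsilon$ on a sufficiently small $U$. Lemma \ref{lem:VT} proves (b). \qed

\subsection{Proofs of Proposition \ref{prop:regular} and Corollary \ref{cor:BS}}\label{app:examples}

\subsubsection*{Moment estimates in regular markets}

The Burkholder--Davis--Gundy inequality and its version for jumps \citep[Section 2.1]{JP} give, for $q\ge2$ and predictable $u$,
\begin{equation}\label{eq:BDG}
\E\sup_{t'\le t}\Big|\int_0^{t'}u^\top\dd R\Big|^q\le C_q\int_0^t\E|u(t')|^q\,\dd t' .
\end{equation}
By the monotone class theorem, the integrands of the test gains span a dense subspace of the predictable processes in $L^q(\dd t\times\dd\p)$. So the gain of any such process is an $L^q$ limit of elements of $\G_0$.

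Apply \eqref{eq:BDG}, localization and Gronwall's inequality to \eqref{eq:Y}, and then to the difference of two solutions. For real or complex policies bounded by $L$, we obtain
\begin{equation}\label{eq:mom}
\Big\|\sup_{t\le T}|Y^\phi(t)|\Big\|_q\le C_{q,L},\qquad
\|Y^\phi(T)-Y^{\phi'}(T)\|_q\le C_{q,L}\,\|\phi-\phi'\|_\infty .
\end{equation}
In particular, $1-Y^\phi(T)$ is an $L^4$ limit of elements of $\G_0$ for bounded real $\phi$.

There is also a reverse estimate. For $X(t)=\int_0^tu^\top\dd R$ with $u\in L^2(\dd t\times\dd\p)$, It\^o's formula gives
\begin{equation}\label{eq:coercive}
e^{\lambda T}\E[X(T)^2]\ge\E\int_0^Te^{\lambda t}\big(\lambda X^2+2Xu^\top a+u^\top\Sigma u\big)\dd t\ge c\,\E\int_0^T|u|^2\dd t
\end{equation}
for a sufficiently large constant $\lambda$ and some $c>0$.

\subsubsection*{Proof of Proposition \ref{prop:regular}}

Let $Z(t)=\int_0^t\Psi^\top\dd R$, with continuous martingale part $Z^c$. The Dol\'eans-Dade formula
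\[
Y_\theta=\exp\big(-\theta^\top Z(T)-\tfrac12\theta^\top[Z^c](T)\theta\big)\prod_{t\le T}\big(1-\theta^\top\Delta Z(t)\big)e^{\theta^\top\Delta Z(t)}
\]
defines an entire function of $\theta\in\mathbb C^p$, because $\sum_t|\Delta Z(t)|^2<\infty$. Cauchy's formula bounds the supremum in $\Lambda_L$ by a constant times the average of $|Y_\theta|$ over a complex torus. By \eqref{eq:BDG} and \eqref{eq:mom}, $\Lambda_L$ has all moments. This proves Assumption \ref{A1}(i).

For (ii), let $X=Y^{\phi_{\theta'}}-Y^{\phi_\theta}$. Its integrand $u$ satisfies
\[
Y^{\phi_\theta}(t-)\Psi(t)(\theta-\theta')=u(t)+X(t-)\Psi(t)\theta' .
\]
By \eqref{eq:BDG} and \eqref{eq:coercive}, for $\theta'$ in a bounded set,
\[
\E\int_0^T|Y^{\phi_\theta}(t-)\Psi(t)(\theta-\theta')|^2\dd t\le C\|Y_\theta-Y_{\theta'}\|_2^2 .
\]
For fixed $\theta$, the left side is a positive definite quadratic form in $\theta-\theta'$. This gives both parts of (ii).

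If all martingales are continuous, then so is $Z$. It has bounded drift and bounded quadratic variation. Hence $Y_\theta>0$, and $|Z(T)|$ has all exponential moments, which proves Assumption \ref{A2}(i). For $\phi=\phi_{\theta^*}$, the ratio $Y^\phi(T)/Y^\phi(t)$ has conditional mean at least $e^{-C}$ and conditional second moment at most $e^C$. This is the reverse H\"older condition. \qed

\subsubsection*{Proof of Corollary \ref{cor:BS}}

Write $a=\mu-r$. Here $Y_\theta=\exp(-\theta^\top R(T)-\frac T2\theta^\top\Sigma\theta)$. At $\theta^*=\Sigma^{-1}a$ it is proportional to the risk-neutral density, so Assumption \ref{A1}(iii) holds. Proposition \ref{prop:regular} gives the remaining assumptions. Gaussian integration yields
\[
\E[Y_\theta]=e^{-Ta^\top\theta},\qquad
\E[Y_\theta Y_{\theta'}]=e^{T(\theta^\top\Sigma\theta'-a^\top\theta-a^\top\theta')}.
\]
Hence $\ell=e^{-k}$, $\E[\dot Y]=-Te^{-k}a$ and $\E[\dot Y\dot Y^\top]=Te^{-k}\Sigma$. By \eqref{eq:H},
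\[
H=\frac{e^k}{2\sqrt{e^k-1}}\Big(T\Sigma-\frac{T^2aa^\top}{e^k-1}\Big).
\]

The $\mathbb Q$-martingale $b(t)$ of Appendix \ref{app:lower} is orthogonal to the $\mathbb Q$-Brownian motion $R$, which generates the filtration. So $b^\circ$ is constant. Since $V=-R(T)-Ta$, we get $\mathcal I=\Cov(V)=T\Sigma$. Therefore $\kappa(\p)=\tr(H\mathcal I^{-1})=\kappa_{\rm BS}$, and Theorem \ref{thm:upper} gives \eqref{eq:BS}.

We may take $b=0$ in \eqref{eq:b}. Then \eqref{eq:alt} is proportional to $\exp((\theta-\theta^*)^\top R(T))$, so $\p_\theta$ is the Black--Scholes market with excess drift $\Sigma\theta$. By Theorem \ref{thm:lower}, every nonzero excess drift has a neighborhood on which $\limsup_N\Reg_N/\log N\ge\kappa_{\rm BS}-2\varepsilon$ almost everywhere. Take a countable cover, and let $\varepsilon\downarrow0$ along a sequence.

Finally, $\E[Y_*^4]=e^{2k}$, and weighting by $Y_*^4$ preserves the covariance of the Gaussian vector $V$. So $h=e^k(T\Sigma)^{-1}\dot Y$ has $\E[Y_*^2hh^\top]\succeq e^{4k}(T\Sigma)^{-1}$, as claimed after the corollary. \qed

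\subsection{Proofs of Theorem \ref{thm:oracle} and Corollary \ref{cor:rates}}\label{app:general}

\subsubsection*{The oracle inequality}

Put $\Delta_\alpha=\|Y_\alpha-Y_*\|_2^2$, which equals $\E[Y_\alpha^2]-\E[Y_*^2]$ by \eqref{eq:orth}. Let $X_\alpha=\min\{Y_\alpha^2,L^2\}-\min\{Y_*^2,L^2\}$. The map $y\mapsto\min\{y^2,L^2\}$ is $2L$-Lipschitz, so
\[
|X_\alpha|\le L^2,\qquad\E[X_\alpha^2]\le4L^2\Delta_\alpha,\qquad|\E[X_\alpha]-\Delta_\alpha|\le\tau .
\]
Let $\lambda=1/(8L^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\E[e^{-\lambda X_\alpha}]\le e^{-\lambda(\Delta_\alpha/2-\tau)}$. By independence,
\[
\E\sum_\alpha\exp\Big(\lambda n\big(\tfrac12\Delta_\alpha-\tau\big)-\lambda\sum_{i\le n}X_\alpha^{(i)}-c_\alpha\Big)\le1 .
\]
Keep only the term $\hat\alpha$, apply Jensen's inequality, and use \eqref{eq:erm}. For every $\alpha$,
\[
n\big(\tfrac12\E[\Delta_{\hat\alpha}]-\tau\big)\le\E\Big[\sum_{i\le n}X^{(i)}_{\hat\alpha}+8L^2c_{\hat\alpha}\Big]\le n(\Delta_\alpha+\tau)+8L^2c_\alpha .
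\]
Now \eqref{eq:gap} proves Theorem \ref{thm:oracle}. \qed

\subsubsection*{The upper bounds in Corollary \ref{cor:rates}}

For (a), enumerate the rational combinations of test gains as $1-Y_\alpha$, $\alpha=1,2,\dots$, and set $c_\alpha=\alpha$. Each satisfies $|Y_\alpha|\le C_\alpha(1+\bar R)$ with a known $C_\alpha$, where $C_\alpha=1$ for the zero gain. Take $L=n^{1/4}$ and retain those $\alpha$ with $C_\alpha^4\le L$. For these,
\[
\E[(Y_\alpha^2-L^2)^+]\le\E[Y_\alpha^4]/L^2\le C/L .
\]
Since $Y_*\in L^2$, it follows that $\tau\to0$. Every fixed $\alpha$ is eventually retained, and the family is dense in $\G$. By Theorem \ref{thm:oracle}, the expected gap tends to $0$.

For (b), use an $\eta$-net of $\Phi$ with $\eta=n^{-1/(2+\gamma)}$. Let every $c_\alpha$ be its log-cardinality, and let $L=n^{\varepsilon/2}$. By \eqref{eq:mom}, $\inf_\alpha\Delta_\alpha\le C\eta^2$, and $\tau\le C_qL^{2-q}\le C/n$ for large $q$. The expected gap is therefore $O(n^{-2/(2+\gamma)+\varepsilon})$. Summing over $n$ proves (b).

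\subsubsection*{The lower bound in Corollary \ref{cor:rates}}

Let $F$ be drawn uniformly from $[0,1]^D$ at time $0$ and remain constant during the episode. Let $R(t)=\lambda(F)t+B(t)$, with $B$ an independent Brownian motion and $1\le\lambda\le2$ in the H\"older ball. Given $F$, this is a Black--Scholes market. Hence the efficient policy is $\lambda(F)$ and
\[
Y_*=y(\lambda(F),R(T)),\qquad y(a,x)=e^{-ax-a^2T/2}.
\]
Since $\ell\in[e^{-4T},e^{-T}]$, the constant $\omega$ is bounded above and below. In the rest of the proof, $c$ and $C$ are positive constants depending only on $T$, $\beta$ and $D$.

Fix $N$ and put $\varrho=c_1N^{-1/(2\beta+D)}$ with $c_1$ small. Place $M\asymp\varrho^{-D}$ disjoint cubes of side $\varrho$, with corners $f_j$, in one half of $[0,1]^D$. Let $\chi\ge0$ be a sufficiently small nonzero smooth function supported in $(0,1)^D$. For $v\in\{0,1\}^M$ set
\[
\lambda_v(f)=1+\varrho^\beta\sum_jv_j\,\chi\big((f-f_j)/\varrho\big).
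\]
These functions belong to our family. They satisfy $\int(\lambda_v-\lambda_{v'})^2=c\varrho^{2\beta+D}d_{\rm H}(v,v')$, where $d_{\rm H}$ is the Hamming distance. Write $Y_v=y(\lambda_v(F),R(T))$.

Let $\nu$ have density $\inf_{a\in[1,2]}e^{aR(T)-a^2T/2}$ with respect to the product of the uniform and Wiener measures. Then $\nu$ lies below all these markets, and $\int Y_v^2\dd\nu\le C$. On the unperturbed half of the cube, every $Y_v$ equals the nonconstant variable $y(1,R(T))$. Hence $\|Y_v\|_\nu\ge c$, and for all real $t_0,t_1$,
\[
|t_0|+|1-t_1|\le C\|Y_v-t_0-t_1Y_{v'}\|_{L^2(\nu)} .
\]
The triangle inequality then gives $\|Y_v-Y_{v'}\|_{L^2(\nu)}\le C\min_{t_1}\|Y_v-t_1Y_{v'}\|_\nu$. Also $\partial_ay(a,x)\le-c$ on $[1,2]\times[0,1]$. Together with \eqref{eq:sine}, these facts yield
\[
\|\Pi_\nu(Y_v)-\Pi_\nu(Y_{v'})\|_{\rm HS}^2\ge c\int(\lambda_v-\lambda_{v'})^2\ge c\varrho^{2\beta+D}d_{\rm H}(v,v').
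\]

Let $\hat v_n$ minimize $\|\Pi_\nu(G_n)-\Pi_\nu(Y_{v'})\|_{\rm HS}$ over $v'$. By \eqref{eq:proj} and the triangle inequality, the gap of $G_n$ in market $v$ is at least $c\varrho^{2\beta+D}d_{\rm H}(\hat v_n,v)$.

If $d_{\rm H}(v,v')=1$, the Kullback--Leibler divergence between the laws of $N$ episodes is $\frac{NT}2\int(\lambda_v-\lambda_{v'})^2$. This is at most $1/2$ for small $c_1$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $v$, each coordinate of $\hat v_n$ is therefore wrong with probability at least $1/4$, for every $n\le N$. This is Assouad's argument; see \citet[Chapter 2]{Ts}. The average regret is thus at least
\[
cNM\varrho^{2\beta+D}\ge cN^{D/(2\beta+D)}=cN^{\gamma/(2+\gamma)},
\]
which proves (c). \qed

\end{document}
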